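# Neural Forests with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree with $K$ leaves is a neural network with two hidden layers and $2K-1$ neurons. This identity underlies the neural random forests of Biau, Scornet and Welbl (2016). We ask how many neurons are needed with one hidden layer, and show that the answer depends on whether the features are independent. For independent features with bounded densities, every forest of $K$-leaf trees is approximated to mean squared error $\varepsilon$ by $K^{O(\log(1/\varepsilon))}$ neurons, whatever the dimension and the number of trees. For dependent features, no tree shape admits a polynomial bound, even when all marginals are uniform. When the marginal densities are at most $K$, the cost of a shape $T$ is $(\log K)^{\Theta(\rho(T))}$, where $\rho(T)$ is given by an explicit recursion. For complete trees of depth $D$ and uniform marginals, it is $D^{(2+o(1))D}$. The lower bounds allow arbitrary activation functions and unbounded weights.

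## 1 Introduction

It has been known since Sethi (1990) and Brent (1991) that a decision tree can be rewritten as a neural network. A first hidden layer evaluates the cuts, and a second one identifies the leaf. Biau, Scornet and Welbl (2016) apply this translation to the random forests of Breiman (2001), retrain the resulting networks, and prove consistency when the input is uniform on the cube. The same translation is used to initialize networks for tabular data (Lutz et al., 2022).

One motivation of Biau et al. is the suggestion that tree ensembles behave like deep architectures (Bengio, 2009). The translation shows that two hidden layers are enough. It does not show that they are needed. On binary inputs they are not, since each leaf is then a single threshold neuron. On real inputs, the question is whether a network of moderate width with one hidden layer can do everything that a forest does.

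The closest earlier work is by Kumar (2026), who proves that tree indicators have infinite norm in the variation space of shallow ReLU networks, and bounds the norms of smoothed versions. This leaves open the number of neurons needed at a fixed accuracy. Separations between one and two hidden layers are known for other targets, under heavy-tailed designs (Eldan and Shamir, 2016) or with bounded weights (Daniely, 2017; Safran et al., 2024). The recent preprint arXiv:2612.41251 treats unrestricted weights on the cube. On the positive side, Kushilevitz and Mansour (1993) show that Boolean trees have concentrated Fourier spectra. Their argument treats each leaf separately. On real inputs it loses a logarithmic factor at every cut, and so does not give a polynomial bound.

The present article answers the question for all tree shapes. Section 2 defines the cost of a single hidden layer. Section 3 contains three theorems. The first shows that the cost is polynomial for independent features, and in particular under the uniform design of Biau et al. The second gives the order of the logarithm of the cost, shape by shape, for dependent features. The third shows that dependence alone, with uniform marginals, makes the cost superpolynomial for every shape. The theorems are derived from four propositions, which are proved in Section 4. Several tools come from query and communication complexity, and are credited where they are used.

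## 2 Trees, designs, and shallow networks

The input $X$ takes values in $[0,1]^d$. Its distribution $\mu$ is called the *design*, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Logarithms are natural unless a base is shown.

### 2.1 From a tree to two hidden layers

A *shape* $T$ is a finite rooted tree with $K\ge2$ leaves, in which each inner node has a left and a right child. A *regression tree* $t$ of shape $T$ attaches a cut $(j_v,\alpha_v)\in\{1,\dots,d\}\times[0,1]$ to each inner node $v$, and a value $y_L\in[-1,1]$ to each leaf $L$. Put $z_v(x)=1$ if $x_{j_v}\ge\alpha_v$, and $z_v(x)=-1$ otherwise. Then
$$t(x)=F(z(x)),$$
where $F(z)$, for $z\in\{-1,1\}^{K-1}$, is the value of the leaf reached by turning right at $v$ exactly when $z_v=1$. A *forest* is an average of regression trees.

In the network of Biau et al., $K-1$ neurons compute the $z_v$, and $K$ further neurons recognize the leaves. If the marginals of $\mu$ have densities, steep hyperbolic tangents can replace the thresholds with an arbitrarily small error in $L^2(\mu)$.

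### 2.2 One hidden layer

A *shallow network of width* $N\ge1$ is a function
$$g(x)=b+\sum_{i=1}^N\sigma_i(w_i^\top x),$$
where $w_i\in\mathbb R^d$ and the $\sigma_i$ are arbitrary locally bounded Borel functions. It is a *tanh network* if $\sigma_i(u)=a_i\tanh(u+b_i)$. Our lower bounds hold for all shallow networks, and our upper bounds use only tanh networks.

**Definition 2.1.** For $\varepsilon\in(0,1)$ and $B\ge1$, let $N_\varepsilon(T,B)$ be the smallest $N$ with the following property. For every $d$, every regression tree $t$ of shape $T$, and every design whose one-dimensional marginals have densities at most $B$, some shallow network $g$ of width $N$ satisfies $\|g-t\|_\mu^2\le\varepsilon$.

Thus $B=1$ means that each feature is uniform, with arbitrary dependence between features.

For a real function given by an absolutely convergent series $f(x)=\sum_\omega c_\omega e^{i\omega^\top x}$, write
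$$[f]_0=\sum_\omega|c_\omega|,\qquad [f]_1=\sum_\omega|c_\omega|\,\|\omega\|_1.$$
We use Theorem 1 of Barron (1993): for every design $\mu$ and every $N\ge1$, there is a tanh network $g$ of width $N$ such that
$$\|g-f\|_\mu^2\le 4[f]_1^2/N.\tag{2.1}$$

### 2.3 The effective depth of a shape

Set $\rho=0$ for a single leaf. If the two subtrees at the root of $T$ have values $\rho_-$ and $\rho_+$, set
$$\rho(T)=\frac{\rho_-+\rho_++\sqrt{(\rho_--\rho_+)^2+4}}{2}.\tag{2.2}$$
This is the largest eigenvalue of $\begin{pmatrix}\rho_-&1\\1&\rho_+\end{pmatrix}$, so $\rho(T)\ge1$. We call it the *effective depth* of $T$. The recursion is due to Cornelissen et al. (2022), who use it to bound quantum query complexity.

Give each edge $e$ a length $\ell_e>0$, equal to the decrease of $\rho$ from the parent's subtree to the child's. If $\bar e$ is the other edge leaving the same parent, then
$$\ell_e\ell_{\bar e}=1,\qquad \sum_{e\to L}\ell_e=\rho(T),\tag{2.3}$$
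where the sum runs over the path from the root to any leaf $L$. A *comb* is a shape in which every inner node has a leaf among its children.

**Lemma 2.1.** *For every shape, $\log K\le\rho(T)\le\sqrt{2K}$. The complete tree of depth $D$ has $\rho=D$, and a comb has $\rho\ge\sqrt{K-1}$.*

*Proof.* We have $e^{-\ell}+e^{-1/\ell}\le(1+\ell)^{-1}+(1+1/\ell)^{-1}=1$. By (2.3) and induction, $Ke^{-\rho(T)}\le1$. Bounding the eigenvalue by the Frobenius norm gives $\rho^2\le\rho_-^2+\rho_+^2+2$, hence $\rho^2\le2(K-1)$. The complete tree is immediate from (2.2). Finally, if $\rho_-=0$, then $\rho^2=\rho\rho_++1\ge\rho_+^2+1$. ∎

At each inner node, call *light* the child with fewer leaves below it, choosing one child in case of a tie. Let $r(T)$ be the largest number of light nodes on a path from the root. Then $1\le r(T)\le\log_2K$, and $r(T)=1$ for a comb.

## 3 Some theory

### 3.1 Independent features

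**Theorem 3.1 (Polynomial cost under independence).** *There is an absolute constant $C$ with the following property. Assume that the coordinates of $X$ are independent, with densities at most $B$. Let $t$ be a forest whose trees have at most $K$ leaves, and let $\varepsilon\in(0,1)$. Then some tanh network $g$ of width at most*
$$K^{C\log(2B)\log(2/\varepsilon)}$$
*satisfies $\|g-t\|_\mu^2\le\varepsilon$.*

The bound does not involve the dimension, the depth of the trees, or their number. A coordinate may be cut many times, and the cuts may be very unbalanced. In particular, the theorem applies to any forest grown by CART from responses in $[-1,1]$. It also covers a design with *joint* density at most $\Gamma$: apply it to the uniform design with accuracy $\varepsilon/\Gamma$. The form $K^{O(\log(1/\varepsilon))}$ is the one conjectured by Mansour (1994) for the Fourier sparsity of Boolean DNF formulas.

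### 3.2 Dependent features

**Theorem 3.2 (The cost of each shape).** *For every $\varepsilon\in(0,1)$, there are $c,C>0$ such that, for every shape $T$ and every $B\ge1$,*
$$(KB)^{-C}\Big(\frac{c\log B}{\log(2r(T))}\Big)^{c\rho(T)}\le N_\varepsilon(T,B)\le B^2\big(\log(2KB)\big)^{C\rho(T)}.\tag{3.1}$$
*In particular, as $K\to\infty$, uniformly over shapes,*
$$N_\varepsilon(T,K)=(\log K)^{\Theta(\rho(T))}.\tag{3.2}$$

The trees in the lower bound take the values $\pm1$, so the zero predictor has error $1$. Since $\varepsilon$ may be close to $1$, a narrower network is hardly better than this predictor, whatever the sample size and the training algorithm.

The designs in (3.2) may have peaked marginals. The next result shows that a superpolynomial cost remains when the features are normalized to be uniform.

**Theorem 3.3 (Uniform marginals).**

*(i) There are absolute constants $\varepsilon_0,c>0$ such that every shape $T$ with depth $D$ and $K$ large enough satisfies*
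$$N_{\varepsilon_0}(T,1)\ge\max\big(K^{c\log\log K},\,e^{c\sqrt D}\big).$$

*(ii) If $T$ is the complete tree of depth $D$, then, for every fixed $\varepsilon\in(0,1)$,*
$$N_\varepsilon(T,1)=D^{(2+o(1))D}\qquad\text{as }D\to\infty.$$

The table gives the width needed at accuracy $\varepsilon_0$ for the two extreme shapes. With two hidden layers, $2K-1$ neurons suffice in every cell.

| Design | Complete tree | Comb |
|---|---|---|
| Independent uniform features | $K^{O(1)}$ | $K^{O(1)}$ |
| Uniform marginals | $K^{(2+o(1))\log_2\log K}$ | $\exp(K^{1/2+o(1)})$ |
| Marginal densities at most $K$ | $K^{\Theta(\log\log K)}$ | $\exp(\Theta(\sqrt K\log\log K))$ |

**Remark 3.1.** The lower bounds concern the worst cuts, leaf values and design for a given shape, in a dimension that grows with $K$. They are statements about squared error with a linear output neuron. They do not cover classification by the sign of a shallow network.

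### 3.3 Proof of Theorem 3.1

A *box* $A$ is a product of $d$ subintervals of $[0,1]$. Its *order* $k(A)$ is the number of sides different from $[0,1]$. The leaves of a tree may have order as large as $K-1$. The main step replaces them by boxes of low order.

**Proposition 3.1.** *Let $\mu$ be a product design, $t$ a regression tree with at most $K$ leaves, $\Gamma\ge1$, and $\eta\in(0,1)$. There is a finite real combination $h=\sum_Ac_A\mathbf 1_A$ of indicators of boxes such that $\|h-t\|_\mu\le\eta$ and*
$$\sum_A|c_A|\,\Gamma^{k(A)}\le W:=e\,K^{1+96\log_2(4\Gamma)\log(2/\eta)}.$$

Apply this to one tree $t$ of the forest, with $\Gamma=2B$ and $\eta=\sqrt\varepsilon/3$.

The $m$-th Fourier coefficient of the indicator of an interval has modulus at most $\min(1,1/(\pi|m|))$, and $1+2\sum_{m\ge1}(\pi m)^{-3/2}<2$. Therefore, for a box $A$ of order $k$,
$$\sum_{\xi\in\mathbb Z^d}|\widehat{\mathbf 1}_A(\xi)|^{3/2}\le2^k.$$
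Let $s=(\eta/W)^4$, and let $f_A$ be the part of the Fourier series of $\mathbf 1_A$ with coefficients of modulus at least $s$. A retained frequency satisfies $\pi\|\xi\|_1\le\prod_{\xi_j\ne0}\pi|\xi_j|\le1/s$. Hence
$$[f_A]_0\le2^ks^{-1/2},\qquad[f_A]_1\le2^{k+1}s^{-3/2}.$$
The remainder $\mathbf 1_A-f_A$ has squared Lebesgue norm at most $2^ks^{1/2}$. It depends on $k$ coordinates, whose joint density is at most $B^k$. So $\|\mathbf 1_A-f_A\|_\mu\le(2B)^{k/2}s^{1/4}$.

It follows that $f=\sum_Ac_Af_A$ satisfies
$$\|f-t\|_\mu\le\eta+Ws^{1/4}=2\eta,\qquad[f]_1\le2W^7\eta^{-6}.$$
Both bounds are preserved by averaging over the trees of the forest. By (2.1), a tanh network of width $\lceil16(W/\eta)^{14}\rceil$ is then within $3\eta=\sqrt\varepsilon$ of the forest. This width has the announced form. ∎

### 3.4 Proof of Theorem 3.2

Here $c$ and $C$ depend only on $\varepsilon$ and may change from line to line.

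**Upper bound.** The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Proposition 3.2.** *Let $F$ come from a regression tree of shape $T$. Let $\tau\in(0,1/3]$, and let $k$ be the least odd integer with $k\ge2\rho(T)/\tau^2$. There is a multilinear polynomial $P$ with $|P-F|\le9\tau$ on $\{-1,1\}^{K-1}$, of degree at most $2k$ and weight at most $(C_0\log(2K))^{2k}$, where $C_0$ is absolute.*

Take $\tau=\sqrt\varepsilon/15$ and $\delta=\tau^2/(2KB)$. Extend the sign function from $(-2,2)$ with period $4$, and convolve it twice with the uniform density on $[-\delta/2,\delta/2]$. The result $s$ satisfies $|s|\le1$, and $s(u)=\operatorname{sign}(u)$ for $\delta\le|u|\le1$. It has mean zero, and its $m$-th Fourier coefficient is $O(|m|^{-1}\min(1,(m\delta)^{-2}))$. Thus
$$[s]_0\le C\log(2KB),\qquad[s]_1\le CKB.$$

Let $P$ be any multilinear polynomial with $|P-F|\le9\tau$, degree at most $n$ and weight at most $w$, where $w\ge1$. Put
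$$f(x)=P\big((s(x_{j_v}-\alpha_v))_v\big).$$
By multilinearity, $|f|\le1+9\tau\le4$ everywhere. Moreover, $|f-t|\le9\tau$ outside a set of probability at most $2KB\delta=\tau^2$. So $\|f-t\|_\mu\le14\tau$.

Since $[uv]_0\le[u]_0[v]_0$ and $[uv]_1\le[u]_1[v]_0+[u]_0[v]_1$, we have $[f]_1\le CwKB\,(C\log(2KB))^n$. By (2.1), squared error $(15\tau)^2=\varepsilon$ is reached with width at most
$$C(wKB)^2\big(C\log(2KB)\big)^{2n}.\tag{3.3}$$
Now insert Proposition 3.2. Since $k\le C\rho(T)$, $K\le e^{\rho(T)}$ and $\log(2KB)\ge\log4>1$, we obtain the upper bound in (3.1).

**Lower bound.** Let $F:\{-1,1\}^d\to\{-1,1\}$. Denote by $\deg_\tau(F)$ the least degree of a real polynomial $p$ with $|p-F|\le1-\tau$ on $\{-1,1\}^d$.

Call $F$ *$r$-stable* if, for each $z$, there is a set $S(z)$ of at most $r$ coordinates such that $F(z')=F(z)$ whenever $z'\le z$ coordinatewise and $z'=z$ on $S(z)$. Every $F$ is $d$-stable.

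**Proposition 3.3.** *For every $\varepsilon\in(0,1)$, there are $\tau,c,C>0$ with the following property. Let $F$ be $r$-stable, with $r\ge1$, and suppose that*
$$R:=\frac{c\log B}{\log(2r)}\ge2.$$
*Put $t(x)=F\big((\operatorname{sign}(x_j-1/2))_j\big)$. There is a design $\mu$, with marginal densities at most $B$, such that every shallow network $g$ with $\|g-t\|_\mu^2\le\varepsilon$ has width at least*
$$(dB)^{-C}R^{2\deg_\tau(F)}.$$

**Proposition 3.4.** *For every shape $T$, there are leaf values in $\{-1,1\}$ such that $\deg_\tau(F)\ge\tau^2\rho(T)/8$ for all $\tau\in(0,1)$.*

Take these leaf values, give each inner node its own coordinate, and cut at $1/2$. After reflecting some coordinates, we may assume that light children are on the right. Then $F$ is $r(T)$-stable: take for $S(z)$ the nodes where the path of $z$ turns right.

If $R\ge2$, the two propositions give $N_\varepsilon(T,B)\ge(KB)^{-C}R^{\tau^2\rho(T)/4}$. If $R<2$, the left side of (3.1) is at most $1$ once $c$ is halved. This proves (3.1).

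Finally, for $B=K$ large, we have $R\ge\sqrt{\log K}$ because $r(T)\le\log_2K$. Also $(KB)^{C}\le e^{2C\rho(T)}$ by Lemma 2.1. This gives (3.2). ∎

### 3.5 Proof of Theorem 3.3

**Making the marginals uniform.** Suppose that $T$ contains $m\ge2$ disjoint subtrees $T_1,\dots,T_m$, each made of an inner node and all its descendants. We claim that
$$N_\varepsilon(T,1)\ge\min_iN_\varepsilon(T_i,m).\tag{3.4}$$

Let $N$ be smaller than the minimum. For each $i$, choose a tree $t_i$ of shape $T_i$ and a design $\mu_i$, with marginal densities at most $m$, for which width $N$ does not suffice. Give each $t_i$ its own block of coordinates. Give each remaining inner node of $T$ its own coordinate, and let these routing coordinates be independent and uniform. Choose their thresholds so that each $T_i$ is reached with probability $1/m$.

When $T_i$ is reached, draw block $i$ from $\mu_i$. Draw every coordinate of the other blocks independently, with density $(m-f)/(m-1)$, where $f$ is its marginal density under its own design. Each such coordinate then has overall density $f/m+(m-f)/m=1$.

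If a network of width $N$ had error at most $\varepsilon$, the same would hold conditionally on reaching some $T_i$. It would then hold for some fixed value of all coordinates outside block $i$. Fixing coordinates preserves the width, so this contradicts the choice of $(t_i,\mu_i)$. The claim follows.

**Proof of (ii).** Let $D_0=\lceil D/\log D\rceil$ and $D_1=D-D_0$. There are $m=2^{D_0}$ disjoint complete subtrees of depth $D_1$. Each can compute the product of $D_1$ signs, by using one coordinate per level. This product is orthogonal to all polynomials of lower degree, so its $\deg_\tau$ equals $D_1$.

Proposition 3.3 applies with $d=r=D_1$, $B=m$ and $R\ge cD/\log^2D$. With (3.4), it gives
$$\log N_\varepsilon(T,1)\ge2D_1\log R-CD=(2-o(1))D\log D.$$
Conversely, $F(z)$ is the sum over leaves of $y_L$ times $D$ factors $(1\pm z_v)/2$. This polynomial has degree at most $D$ and weight at most $K=2^D$. So (3.3) gives $N_\varepsilon(T,1)\le C^DD^{2D}$.

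**Proof of (i).** Take a longest path in $T$. By making each subtree hanging from it constant, $T$ computes any tree whose shape is the corresponding comb with $D+1$ leaves. This comb has $r=1$ and $\rho\ge\sqrt D$.

By (3.1), there is an absolute $B_0\ge2$ such that, for large $D$, error $1/2$ requires width $e^{c\sqrt D}$ under some design $\mu$ with marginal densities $f_j\le B_0$. Mix $\mu$, with weight $1/B_0$, and the product of the densities $(B_0-f_j)/(B_0-1)$. The mixture has uniform marginals and dominates $\mu/B_0$. Hence, with $\varepsilon_0=1/(2B_0)$,
$$N_{\varepsilon_0}(T,1)\ge e^{c\sqrt D}.$$
Since $D\ge\log_2K$, this holds for all large $K$. It proves (i) when $D\ge K^{1/4}$.

Suppose now that $D<K^{1/4}$. Call a node *large* if it has at least $K^{1/4}$ leaves below it. Let $T_1,\dots,T_m$ be the subtrees rooted at large nodes with no large child. They are disjoint, and $T_i$ has $K_i\in[K^{1/4},2K^{1/4}]$ leaves.

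There are at most $mD$ large nodes, and each leaf belongs to the subtree of a non-large child of a large node. So $K\le2mDK^{1/4}$, and $m\ge\sqrt K/2\ge K_i$ for large $K$. By (3.4), (3.2) and Lemma 2.1,
$$N_{\varepsilon_0}(T,1)\ge\min_i(\log K_i)^{c\log K_i}\ge K^{c'\log\log K}.\qquad∎$$

## 4 Some technical results

Auxiliary notation is local to each subsection.

### 4.1 Proof of Proposition 3.1

We embed $t$ in a family of soft trees $t_\zeta$ indexed by a complex parameter, with $t_0=t$. We show that $t_\zeta$ stays bounded in $L^2(\mu)$ slightly to the left of $0$, and has a cheap expansion in boxes further to the right. We then interpolate in a strip, in the spirit of Stein (1956).

**Soft trees.** Remove the cuts that have a child of probability zero. This changes $t$ only on a null set. Write $A_v=\prod_jI_{v,j}$ for the cell of node $v$. For an inner node, label the children $v_1,v_0$ so that $p_v=\mu(A_{v_1})/\mu(A_v)\le1/2$. With $j=j_v$, put
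$$\varphi_v(x)=\mathbf 1_{I_{v_1,j}}(x_j)-p_v\mathbf 1_{I_{v,j}}(x_j),\qquad\bar p_v=\max(p_v,1/K),\qquad\lambda_v=\bar p_v^{\,\zeta}.$$
Define functions on the whole cube by $f_L=y_L$ at the leaves, and
$$f_v=(p_v+\lambda_v\varphi_v)f_{v_1}+(1-p_v-\lambda_v\varphi_v)f_{v_0}.\tag{4.1}$$
Let $t_\zeta$ be the function at the root. For $\zeta=0$, induction gives $f_v=t$ on $A_v$, so $t_0=t$.

**Lemma 4.1.** *Let $\theta=1/(96\log K)$. If $\operatorname{Re}\zeta\ge-\theta$, then $\|t_\zeta\|_\mu\le2$.*

*Proof.* We first show that, for every node $v$ and coordinate $j$, we can write $f_v=U+V$, where

- $U$ does not depend on $x_j$;
- $V$ vanishes for $x_j\notin I_{v,j}$ and has integral zero with respect to the law of $X_j$.

This is clear at a leaf. If $j\ne j_v$, it passes from the children to $v$ by (4.1). Suppose that $j=j_v$. Drop the index $v$, put $q=1-p$, and write $f_{v_i}=U_i+V_i$. Since $\varphi V_1=qV_1$ and $\varphi V_0=-pV_0$,
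$$f_v=(pU_1+qU_0)+\lambda\varphi(U_1-U_0)+(p+\lambda q)V_1+(q+\lambda p)V_0.\tag{4.2}$$
The last three terms have the required support and integral, which completes the induction.

Let $e_v=\mathbb E[|f_v(X)|^2\mid X\in A_v]$. Below, the norms of $U_i$ and $V_i$ are taken conditionally on $A_{v_i}$, so that $e_{v_i}=\|U_i\|^2+\|V_i\|^2$. By independence, the coordinates other than $j$ have the same law given $A_v$, $A_{v_1}$ or $A_{v_0}$. Integration in $x_j$ shows that the four terms of (4.2) are orthogonal given $A_v$. Therefore
$$e_v=\|pU_1+qU_0\|^2+|\lambda|^2pq\|U_1-U_0\|^2+p|p+\lambda q|^2\|V_1\|^2+q|q+\lambda p|^2\|V_0\|^2.$$

Put $u=\theta\log(1/\bar p)\le1/96$. Then $|\lambda|^2\le e^{2u}\le1+3u$. By convexity, $|p+\lambda q|^2\le1+3uq$ and $|q+\lambda p|^2\le1+3up$. Consequently,
$$\begin{aligned}e_v&\le pe_{v_1}+qe_{v_0}+3upq\big(\|U_1-U_0\|^2+\|V_1\|^2+\|V_0\|^2\big)\\&\le pe_{v_1}+qe_{v_0}+6up\,(e_{v_1}+e_{v_0}).\end{aligned}$$

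Let $K_v$ be the number of leaves in the subtree of $v$, and let $\beta=48\theta<1$. We prove by induction that $e_v\le K_v^\beta$. This holds at the leaves. With $a=K_{v_1}/K_v$, it is enough to check that
$$pa^\beta+q(1-a)^\beta\le1-12up.\tag{4.3}$$
If $a\le\sqrt{\bar p}$, then $a^\beta\le e^{-24u}\le1-12u$, and (4.3) follows. If $a>\sqrt{\bar p}$, then
$$q(1-a)^\beta\le q-q\beta a\le q-24\theta\sqrt{\bar p},$$
while $up\le\theta\bar p\log(1/\bar p)\le\theta\sqrt{\bar p}$. So (4.3) holds again. At the root, we get $\|t_\zeta\|_\mu^2\le K^\beta=e^{1/2}$. ∎

**Expansion in boxes.** Let $\kappa=\log_2(4\Gamma)$. Since $\bar p_v\le1/2$, on the line $\operatorname{Re}\zeta=\kappa$ we have $|\lambda_v|\le\bar p_v/(2\Gamma)$.

By (4.1), $t_\zeta$ is a sum over leaves of $y_L$ times at most $K$ factors. Each factor is a constant in $[0,1-p_v]$, plus or minus $\lambda_v\varphi_v$. A product of $k$ indicators of intervals is the indicator of a box of order at most $k$. Expanding the products gives $t_\zeta=\sum_Ac_A(\zeta)\mathbf 1_A$ over a fixed finite family of boxes. On the line $\operatorname{Re}\zeta=\kappa$,
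$$\sum_A|c_A(\zeta)|\Gamma^{k(A)}\le\sum_L\prod_{v\text{ above }L}\big(1-p_v+2\Gamma|\lambda_v|\big)\le K(1+1/K)^K\le eK.\tag{4.4}$$

**Interpolation.** Let $\Lambda=\theta^{-1}\log(2/\eta)$. For each $x$, the function $\zeta\mapsto e^{\Lambda\zeta}t_\zeta(x)$ is entire and bounded on the strip $-\theta\le\operatorname{Re}\zeta\le\kappa$. Let $\omega$ be the harmonic measure of this strip at $0$, a probability measure on its two boundary lines. By the Poisson formula,
$$t=\int e^{\Lambda\zeta}t_\zeta\,\omega(d\zeta).$$
By Lemma 4.1, the contribution of the left line has norm at most $2e^{-\Lambda\theta}=\eta$. Let $h$ be the real part of the contribution of the right line. Then $\|h-t\|_\mu\le\eta$. By (4.4), the weighted sum of its coefficients is at most $eKe^{\Lambda\kappa}=W$. ∎

### 4.2 Proof of Proposition 3.2

The vectors below follow the span programs of Beigi and Taghavi (2020), with the weights of Cornelissen et al. (2022). The passage to a polynomial uses the effective spectral gap argument of Lee et al. (2011). These works already give the bound on the degree. The additional point is the bound on the weight.

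**The polynomial.** Write $\rho=\rho(T)$. Consider the Euclidean space whose orthonormal basis consists of a vector $o$, the edges $e$, and the leaves $L$. With $\kappa=\tau/\sqrt\rho$, put
$$\phi_L=o+L+\kappa\sum_{e\to L}\sqrt{\ell_e}\,e,\qquad\chi_L=o-L-\kappa^{-1}\sum_{e\to L}\sqrt{\ell_e}\,\bar e.$$
Two distinct paths separate at exactly one node. So (2.3) gives $\langle\chi_L,\phi_{L'}\rangle=0$ for all $L,L'$, as well as
$$\|\phi_L-o-L\|=\tau,\qquad\|\chi_L\|=(2+\rho^2/\tau^2)^{1/2}\le2\rho/\tau\le k\tau.$$

Let $\Pi$ be the orthogonal projection onto the span of the $\phi_L$. For $z\in\{-1,1\}^{K-1}$, let $S_z$ be the coordinate projection that deletes, at each inner node $v$, the edge not chosen by $z_v$. Its diagonal entries are $1$ or $(1\pm z_v)/2$. Put
$$G_z=S_z(I-\Pi),\qquad H_z=G_zG_z^\top=S_z(I-\Pi)S_z.$$
The spectrum of $H_z$ lies in $[0,1]$. If $z$ leads to $L$, then $H_z\phi_L=0$ and $G_z\chi_L=o-L$.

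Define the polynomial $q$ of degree $(k-1)/2$ by $q(\sin^2\vartheta)=\sin(k\vartheta)/(k\sin\vartheta)$. Then $q(0)=1$, and on $[0,1]$ we have $|q(s)|\le1$ and $\sqrt s\,|q(s)|\le1/k$. Up to a factor $\pm1/k$, its coefficients are those of the $k$-th Chebyshev polynomial, so its weight is at most $3^k$. We obtain
$$\|q(H_z)(o-L)\|\le\|q(H_z)G_z\|\,\|\chi_L\|\le\tau,$$
$$\|(q(H_z)-I)(o+L)\|=\|(q(H_z)-I)(o+L-\phi_L)\|\le2\tau.$$
Hence $\|2q(H_z)o-o-L\|\le3\tau$. Put
$$Y_{L'}(z)=2\langle L',q(H_z)o\rangle,\qquad P=\sum_{L'}y_{L'}Y_{L'}^2.$$
The vector $Y(z)$ is within $3\tau$ of the basis vector $L$. By the Cauchy–Schwarz inequality, $|P(z)-y_L|\le3\tau(2+3\tau)\le9\tau$. The degree of $P$ is at most $2k$.

**The weight.** Write $|\Pi|$ for the matrix of absolute values of the entries of $\Pi$. Weight is subadditive and submultiplicative, and the diagonal entries of $S_z$ have weight $1$. So the entries of $H_z^i$ have weights bounded by those of $(I+|\Pi|)^i$. The vector of weights of the $Y_{L'}$ thus has Euclidean norm at most $2\cdot3^k(1+\||\Pi|\|)^{k/2}$, and $P$ has weight at most
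$$4\cdot9^k\big(1+\||\Pi|\|\big)^k.$$
Replacing each $z_v^2$ by $1$ makes $P$ multilinear without increasing its degree or weight. The next lemma completes the proof. It is an analogue, for this projection, of the localization bound of Schild et al. (2018) for electrical flows.

**Lemma 4.2.** *With $J=\lceil\log_2(2K+1)\rceil$, the operator norm of $|\Pi|$ is at most $J^2$.*

*Proof.* Let $a_v=\kappa\sqrt{\ell_e}\,e$, where $e$ is the edge entering $v$, and let $a_{\rm root}=o$. Put $f_L=a_L+L$ at a leaf. At an inner node with left and right children $v_-$ and $v_+$, put
$$f_v=a_v+pf_{v_+}+(1-p)f_{v_-},\qquad\psi_v=f_{v_+}-f_{v_-},$$
where $p\in(0,1)$ solves $p\|f_{v_+}\|^2=(1-p)\|f_{v_-}\|^2$. The $f_v$ are nonnegative, and $\psi_v\perp f_v$.

By induction, $f_v$ plus the sum of $a_u$ over the strict ancestors $u$ of $v$ is a convex combination of the $\phi_L$. So $f_{\rm root}$ and the $\psi_v$ lie in the range of $\Pi$. If $u$ is an ancestor of $v$, then $f_u$ is proportional to $f_v$ on the support of $f_v$. Vectors at incomparable nodes have disjoint supports. Hence $f_{\rm root}$ and the $\psi_v$ are $K$ nonzero orthogonal vectors. Normalized, they form the columns of a matrix $U$ with $\Pi=UU^\top$, and $\||\Pi|\|\le\||U|\|^2$.

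Label the leaves $2,4,\dots,2K$ from left to right. Give each edge the label of a leaf below it, and give $o$ the label $2$. This labels the rows of $U$. Label the column of $\psi_v$ by the odd number that separates the two subtrees of $v$, and the column of $f_{\rm root}$ by $1$. An entry of $U$ is then nonnegative if its row label exceeds its column label, and nonpositive otherwise.

Split $|U|$ into $J$ matrices, according to the first binary digit at which the two labels differ. Each matrix consists of blocks with disjoint rows and disjoint columns, and each block is a submatrix of $U$ or of $-U$. Each of the $J$ matrices therefore has norm at most $1$, so $\||U|\|\le J$. ∎

### 4.3 Proof of Proposition 3.3

Translate the cube to $Q=[-1/2,1/2]^d$, so that all cuts are at $0$. We compare a trace norm with a dual polynomial, following the scheme of Razborov (2003) and Sherstov (2011). Two lemmas adapt this scheme to networks and to threshold cuts.

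The first says that $g(a+b)$, after smoothing, is close to a kernel of low rank, regardless of the weights of $g$. The rank count is that of the method of partial derivatives (Nisan and Wigderson, 1996). For an integer $n\ge1$, let
$$\kappa(u)=Z^{-1}\cos^{2n}(\pi u),\qquad Z=4^{-n}\binom{2n}{n}\ge\frac1{2\sqrt n}.$$
The function $\kappa$ is a probability density on every interval of length $1$. Put
$$\bar g(y)=\int_Qg(x)\prod_j\kappa(x_j-y_j)\,dx.$$

**Lemma 4.3.** *If $g$ is a shallow network of width $N$, there is a polynomial $\Phi(a,b)$, equal to a sum of at most $2Ndn$ products $u(a)v(b)$, such that for all $a,b\in[-1/50,1/50]^d$,*
$$|\Phi(a,b)-\bar g(a+b)|\le d\,e^{-n}(8\sqrt n)^d\int_Q|g|.$$

*Proof.* Let $E(u)=\sum_{l<n}u^l/l!$. For real $|y|\le2\pi n/50$,
$$|E(iy)-e^{iy}|\le|y|^n/n!\le(2\pi e/50)^n\le e^{-n}.$$
For scalars $|a|,|b|\le1/50$, put $\kappa_{a,b}=E(-a\partial)E(-b\partial)\kappa$, where $\partial$ denotes differentiation. The function $\kappa$ is a trigonometric polynomial of degree $n$ and period $1$, with nonnegative coefficients summing to $1/Z$. Therefore
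$$|\kappa_{a,b}(u)-\kappa(u-a-b)|\le3e^{-n}/Z,$$
and both functions are bounded by $4/Z$. Define
$$\Phi(a,b)=\int_Qg(x)\prod_j\kappa_{a_j,b_j}(x_j)\,dx.$$
Replacing one factor at a time gives the error bound.

Suppose that $g(x)=\sigma(w^\top x)$ with $\sigma$ smooth. Write $\prod_jE(a_jw_ju)=\sum_{l<dn}p_l(a)u^l$. Since $\kappa$ and its first $2n-1$ derivatives vanish at $\pm1/2$, integration by parts gives
$$\Phi(a,b)=\sum_{l,l'<dn}p_l(a)p_{l'}(b)\int_Q\sigma^{(l+l')}(w^\top x)\prod_j\kappa(x_j)\,dx.$$
So $\Phi$ belongs to the span of the $p_l(a)p_{l'}(b)$. This space is finite-dimensional, does not depend on $\sigma$, and contains only kernels of rank at most $dn$.

A general $\sigma(w^\top x)$ is an $L^1(Q)$ limit of smooth ones with the same $w$, so the conclusion persists. It remains to add the $N$ neurons and the constant term. ∎

The second lemma encodes a bit in the sign of $a+b$. The value $-1$ is encoded exactly, and the value $+1$ with a small probability of error.

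**Lemma 4.4.** *There is an absolute constant $C_1$ with the following property. Let $\eta\in(0,1/4]$ and $R\ge2$. Let $m\ge C_1R\log(1/\eta)$ be an integer, and put $h=\eta^22^{-m}/100$. There are intervals $I,I'\subset[-1/50,1/50]$ of length $1/100$, equipped with their uniform probability measures, and probability densities $\pi_{-1},\pi_1$ on $I\times I'$, such that:*

*(a) Under $\pi_{-1}$, $a+b\le-h$ almost surely. Under $\pi_1$, $a+b\ge h$ with probability at least $1-3\eta$. Under both, $a+b$ has Lebesgue density at most $1/h$.*

*(b) For every complex $|\zeta|\le R$, the kernel $\pi_\zeta=\frac{1+\zeta}2\pi_1+\frac{1-\zeta}2\pi_{-1}$ defines an operator from $L^2(I')$ to $L^2(I)$ of norm at most $1$.*

*Proof.* We work with $I=[0,1)$ and $I'=[-1-\eta,-\eta)$, and divide $a$ and $b$ by $100$ at the end.

Define $\beta$ by $(1+\beta)^m=1/\eta$. For $C_1\ge2$, we have $\beta\le2/(C_1R)\le1/2$. Put
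$$s_l=\eta^22^{-l},\qquad W_l=\eta(1+\beta)^l,\qquad w_l=W_l-W_{l-1}\le\beta W_l.$$
With $\mathcal U$ denoting uniform laws, let
$$\nu_{\pm1}=\eta\,\mathcal U[-\eta,-\eta/2]+\sum_{l=1}^mw_l\,\mathcal U(\pm[s_l,2s_l]).$$
Draw $a$ uniformly on $I$ and, independently, $\xi$ from $\nu_{\pm1}$. Let $b$ be the point of $I'$ congruent to $\xi-a$ modulo $1$. The density $\pi_{\pm1}(a,b)$ is then the periodized density of $\nu_{\pm1}$ at $a+b$.

Since $|\xi|\le\eta$ and $a+b\in[-1-\eta,1-\eta)$, the sum $a+b$ equals $\xi$ or $\xi-1$. It equals $\xi$ when $a>\xi+\eta$, which has conditional probability at least $1-2\eta$. The densities of $\nu_{\pm1}$ are at most $1/s_m$. This proves (a).

Let $\nu=(\nu_1+\nu_{-1})/2$ and $\Delta=(\nu_1-\nu_{-1})/2$. In the Fourier basis, the norm in (b) is $\sup_{k\in\mathbb Z}|\hat\nu(k)+\zeta\hat\Delta(k)|$. The term $k=0$ equals $1$. Taking $C_1$ large, it suffices to prove, for $k\ge1$ and an absolute $C$, that
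$$|\hat\Delta(k)|\le C\beta\,(1-|\hat\nu(k)|).\tag{4.5}$$
The $k$-th coefficient of a uniform law on an interval of length $s$ has modulus $|\sin(\pi ks)|/(\pi ks)$. Hence, for an absolute $c>0$,
$$1-|\hat\nu(k)|\ge c\,\eta\min(1,k\eta)^2+c\sum_{l:\,ks_l\ge1}w_l.$$
Using also $|\sin u|\le|u|$, we get
$$|\hat\Delta(k)|\le4\pi\sum_{l=1}^mw_l\min\big(ks_l,1/(ks_l)\big).$$

If $k\eta^2<1$, the last sum is at most $\beta\eta\,k\eta^2\sum_{l\ge1}(3/4)^l$. Since $k\eta^2\le\min(1,k\eta)^2$, (4.5) follows.

Otherwise, let $j$ be the largest index in $\{0,\dots,m\}$ with $ks_j\ge1$. Then $1-|\hat\nu(k)|\ge cW_j$, while the sum is at most
$$\beta W_j\Big(\sum_{l\le j}2^{l-j}+2\sum_{l>j}(3/4)^{l-j}\Big)\le8\beta W_j.$$
So (4.5) holds in both cases. ∎

We can now prove Proposition 3.3.

**Parameters.** Choose $\tau\in(0,1/8)$ such that $\sqrt{\varepsilon/(1-2\tau)}\le1-7\tau$. Put
$$\eta=\tau/(3r),\qquad m=\lfloor\log_2(B\eta^2/100)\rfloor.$$
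We have $\log B=R\log(2r)/c$, and $\log(1/\eta)$ is at most a constant times $\log(2r)$. So Lemma 4.4 applies if $c$ is small enough, and $1/h\le B$.

Take $n=\lceil C_2(dB)^3\rceil$, with $C_2=C_2(\tau)$ so large that
$$2d\sqrt n\,e^{-nh^2}\le\tau,\qquad2\tau^{-1/2}d\,e^{-n}(8\sqrt n)^d\le\tau.\tag{4.6}$$

Let $k=\deg_\tau(F)$. By linear programming duality, there is a function $\psi$ on $\{-1,1\}^d$, orthogonal to all polynomials of degree less than $k$, with
$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)F(z)>1-\tau.$$

**The design.** For $z\in\{-1,1\}^d$, define the law $\mu_z$ as follows. Independently for each $j$, draw $(a_j,b_j)$ from $\pi_{z_j}$, and then $X_j$ from the density $\kappa(\cdot-a_j-b_j)$ on $[-1/2,1/2]$. Define $\mu_*$ in the same way, with $a_j$ and $b_j$ independent and uniform. Let
$$\mu=\tau\,\mathrm{Leb}+\tau\mu_*+(1-2\tau)\sum_z|\psi(z)|\mu_z.$$
Periodic convolution does not increase the supremum of a density. So all marginal densities of $\mu$ are at most $1/h\le B$.

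For $h\le|u|\le1/2$, we have $\kappa(u)\le2\sqrt n\,e^{-nh^2}$. Since $|a_j+b_j|\le1/25$, (4.6) shows that, with probability at least $1-\tau$, $|X_j-a_j-b_j|<h$ for all $j$.

On this event, $X_j<0$ whenever $z_j=-1$. Outside a further event of probability at most $3\eta r=\tau$, we also have $X_j>0$ for all $j\in S(z)$ with $z_j=1$. By stability, $t(X)=F(z)$ with $\mu_z$-probability at least $1-2\tau$. Thus
$$\Big|\int t\,d\mu_z-F(z)\Big|\le4\tau.\tag{4.7}$$

**The width.** Let $g$ have width $N$ and satisfy $\|g-t\|_\mu^2\le\varepsilon$. Its $L^2$ norms under $\mathrm{Leb}$ and under $\mu_*$ are at most $2\tau^{-1/2}$. By (4.6), the kernel $\Phi$ of Lemma 4.3 is within $\tau$ of $\bar g(a+b)$. Define the multilinear polynomial
$$P(\zeta)=\mathbb E\Big[\Phi(a,b)\prod_j\pi_{\zeta_j}(a_j,b_j)\Big],$$
where $(a,b)$ is uniform on $I^d\times I'^d$. For $z\in\{-1,1\}^d$, $P(z)$ is within $\tau$ of $\int g\,d\mu_z$. With (4.7) and the Cauchy–Schwarz inequality,
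$$\sum_z\psi(z)P(z)\ge1-6\tau-\sum_z|\psi(z)|\int|g-t|\,d\mu_z\ge1-6\tau-\sqrt{\frac{\varepsilon}{1-2\tau}}\ge\tau.\tag{4.8}$$

By Jensen's inequality, the Hilbert–Schmidt norm of $\Phi$ is at most $\|g\|_{\mu_*}+\tau\le3\tau^{-1/2}$. Its rank is at most $2Ndn$. So its singular values sum to at most
$$V:=3\sqrt{2Ndn/\tau}.$$
A tensor product of contractions is a contraction. The singular value decomposition of $\Phi$ and Lemma 4.4(b) therefore give $|P(\zeta)|\le V$ whenever all $|\zeta_j|\le R$.

Apply Cauchy's estimate to $u\mapsto P(uz)$ on the disc $|u|\le R$. The homogeneous part of degree $l$ of $P$ is then bounded by $VR^{-l}$ on $\{-1,1\}^d$. The parts of degree less than $k$ are orthogonal to $\psi$, so
$$\sum_z\psi(z)P(z)\le2VR^{-k}.$$
Comparing with (4.8), we conclude that $N\ge\tau^3R^{2k}/(72dn)\ge(dB)^{-C}R^{2k}$. ∎

### 4.4 Proof of Proposition 3.4

We show that, for suitable leaf values, the spectral sensitivity of $F$ is at least $\rho(T)/2$. We then use the commutator argument of Aaronson et al. (2021), which we include for completeness.

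Join two points of $\{-1,1\}^{K-1}$ if they differ in one coordinate and lead to different leaves. Let $A_T$ be the adjacency matrix of this graph, with $A_T=(0)$ for a single leaf. Ordering the points by the root coordinate gives
$$A_T=\begin{pmatrix}A_{T_-}\otimes I&I\\I&I\otimes A_{T_+}\end{pmatrix},$$
where $T_-$ and $T_+$ are the two subtrees.

By induction, $A_T$ has a nonnegative unit eigenvector $u$ with eigenvalue $\rho(T)$. Indeed, take $u=\gamma\otimes u_-\otimes u_+$, where $\gamma$ is the nonnegative unit eigenvector of the $2\times2$ matrix following (2.2).

Let $A_F$ keep only the edges on which $F$ changes. With independent random signs at the leaves, each edge is kept with probability $1/2$. So some choice of signs satisfies $u^\top A_Fu\ge\rho(T)/2$.

Let $p$ have degree $k$ and satisfy $|p-F|\le1-\tau$. Then $|p|\le2$ and $pF\ge\tau$. Regard $p$ as a diagonal matrix, and let $A$ be the adjacency matrix of the full cube.

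A multilinear monomial of degree $l$ is an eigenvector of $A$ with eigenvalue $K-1-2l$. Multiplication by $p$ changes the degree of such a monomial by at most $k$. Hence $e^{i\vartheta A}pe^{-i\vartheta A}$ is a trigonometric polynomial in $\vartheta$, of degree at most $2k$ and norm at most $2$. Bernstein's inequality at $\vartheta=0$ gives $\|[A,p]\|\le4k$, where $[A,p]=Ap-pA$. Therefore
$$\big\|[[A,p],p]\big\|\le16k.$$
The entries of this double commutator are $A_{zz'}(p(z)-p(z'))^2\ge4\tau^2(A_F)_{zz'}$. Testing against $u\ge0$, we obtain $2\tau^2\rho(T)\le16k$. ∎
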